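# Approximation thresholds for black-box nearest neighbor search in normed spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In the black-box model, a nearest neighbor algorithm sees its query only through a distance oracle, and must handle every query that obeys the triangle inequality. Krauthgamer and Lee showed that for approximation factors below $7/5$, the doubling dimension $\dim(X)$ decides whether a data set $X$ can be searched efficiently. They also gave a subset of $\ell_\infty$ for which this fails at factor $3$.

We show that no such threshold exists for data sets in Euclidean space, or in $\ell_p$ for $1<p<\infty$. For every $c\ge1$ and *every* finite $X\subseteq\ell_p$ whose dimension is large enough in terms of $c$ and $p$, black-box $c$-approximate search requires
$$2^{\Omega_p(\dim(X)/c^{\max\{p,2\}})}$$
distance computations. Examples show that the exponent is optimal up to a factor depending only on $p$.

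We then ask which norms do have a threshold. It equals $2$ in every Banach space that is not superreflexive. A uniformly smooth space has no threshold if and only if it is superstable. Unlike $\ell_p$, the Schatten $p$-norm with $1<p<\infty$ and $p\neq2$ has a finite threshold, of order $|1/p-1/2|^{-1}$.

## 1 Introduction

**Black-box search.** In the $c$-approximate nearest neighbor problem ($c$-ANN), an $n$-point metric space $X$ is preprocessed. A query $q$ must then be answered by a point $x\in X$ with $d(q,x)\le c\,d(q,X)$. A *black-box* algorithm learns about $q$ only by computing distances to it, and may assume nothing about these distances beyond the triangle inequality. This describes pivot tables, metric trees and other general-purpose metric indexes. Following Krauthgamer and Lee [KL05], a scheme is *efficient* if it has $\mathrm{polylog}(n)$ query time and $\mathrm{poly}(n)$ space.

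The main theorem of [KL05] is that, for fixed $1<c<7/5$, an efficient scheme exists exactly when $\dim(X)=O(\log\log n)$. Its lower bound applies to each individual data set. Its upper bound has since been improved in space and preprocessing time, and extended to space-time tradeoffs [HM06, CG06, AMVX26].

**The threshold.** The restriction on $c$ cannot be dropped. A high-dimensional part of $X$ may become easy to search when other points of $X$ are used as pivots, and [KL05] constructs a subset of $\ell_\infty$ of dimension $\Theta(\log n)$ on which $3$-ANN takes $O(\log n)$ time. Their lower-bound argument does not pass the factor $5/3$, even when $X$ contains a large equilateral set.

This leaves open whether a fortunate data set in a familiar geometry, such as Euclidean space, can escape its dimension once a coarse approximation is allowed. Our main result is that it cannot. Write $\bar p=\max\{p,2\}$.

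**Theorem 1.1.** *For every $1<p<\infty$ there is a constant $C=C(p)$ such that the following hold for all $c\ge1$.*

*(a) Let $X\subseteq\ell_p$ be finite, with $\dim(X)\ge Cc^{\bar p}\log(2c)$. There is a query $q$ on which every randomized black-box $c$-ANN algorithm for $X$ computes, in expectation, at least*
$$2^{\dim(X)/(Cc^{\bar p})}$$
*distances. The space $X\cup\{q\}$ embeds isometrically in $\ell_p$. The bound holds even if pivots may be placed anywhere in $\ell_p$.*

*(b) There are arbitrarily large $n$-point sets $X\subseteq\ell_p$ with $\dim(X)=\Theta(\log n)$ that admit a deterministic black-box $c$-ANN algorithm with space $O(n)$ and query time $O(2^{C\dim(X)/c^{\bar p}})$. Its pivots are points of $X$.*

Part (a) and the upper bound of [KL05] extend their characterization to all constant factors.

**Corollary 1.2.** *Fix $1<p<\infty$ and any $c>1$. A family of finite subsets of $\ell_p$ admits an efficient black-box $c$-ANN scheme if and only if $\dim(X)=O(\log\log n)$.*

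Part (a) also applies when $c$ grows with $n$. For instance, on every Euclidean set of dimension $\Omega(\log n)$, polylogarithmically many distance computations force $c=\Omega(\sqrt{\log n/\log\log n})$.

Although the expensive query lies in $\ell_p$, it is essential that the algorithm be correct on all metric queries. An algorithm that is promised a Euclidean query in $\mathbb R^k$ can recover all its distances from $k+1$ of them. The theorem says that an index which relies only on the triangle inequality is slow even on an input that is entirely in $\ell_p$.

**Which norms have a threshold?** The *threshold* $\mathrm{th}(M)$ of a host metric space $M$ is the supremum of the factors $c$ for which every finite $X\subseteq M$ requires $2^{\Omega(\dim(X))}$ distance computations. (Section 1.2 gives the formal definition.) Thus [KL05] shows that $\mathrm{th}(M)\ge7/5$ for all $M$ and that $\mathrm{th}(\ell_\infty)\le3$, while Theorem 1.1 gives $\mathrm{th}(\ell_p)=\infty$ for $1<p<\infty$.

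One might attribute the difference to uniform convexity, but that is only part of the explanation. Let $S_p$ be the space of finitely supported real matrices, normed by the $\ell_p$ norm of their singular values.

**Theorem 1.3.**

*(a) Every Banach space $E$ that is not superreflexive has $\mathrm{th}(E)=2$. This includes $\ell_1$ and $\ell_\infty$.*

*(b) A uniformly smooth Banach space $E$ has $\mathrm{th}(E)=\infty$ if and only if it is superstable.*

*(c) If $1<p<\infty$ and $\kappa=|1/p-1/2|>0$, then*
$$1+\frac1{52\kappa}\le \mathrm{th}(S_p)\le1+\frac3\kappa .$$

Each finite upper bound here is witnessed by $n$-point sets of dimension $\Theta(\log n)$ that can be searched in $O(\log n)$ time and $O(n)$ space. The spaces $S_p$ and $\ell_p$ have moduli of convexity and smoothness of the same order [BCL94], yet for $p\ne2$ the analogue of Corollary 1.2 fails in $S_p$.

**Related work.** Volnyansky and Pestov [VP09] and Pestov [Pes08] use concentration of measure to prove lower bounds for pivot tables and metric trees. Their results concern exact search on random data drawn from a concentrated distribution. Our data set is arbitrary, so the concentrated distribution has to be found inside it. We know of no earlier lower bound in terms of $\dim(X)$ that holds for every Euclidean data set and every constant factor.

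Ivanov, Jung and Naszódi [IJN26] linearize $L_p$ distances, using Schoenberg's embedding and Taylor expansion, in order to bound the VC dimension of balls with a margin; see also [ALMW26]. We use a linearization too. We need it for the larger, adaptive notion of dimension, with the optimal dependence on the margin and no dependence on how far away the centers of the balls are.

### 1.1 Techniques

**Lower bounds.** The central object is a binary search tree whose nodes compare a distance with a threshold, with a margin to spare. The greatest depth of such a tree is a version of the Littlestone, or sequential fat-shattering, dimension [Lit88, RST15]. When this depth is bounded, every set has a subset of polynomial size on which *all* distance functions are nearly constant outside a polynomially small fraction of the points. This step adapts the construction of "good sets" in stable graphs by Malliaris and Shelah [MS14]. Such a subset hides an instance of unordered search, as in [KL05].

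To bound the depth in $\ell_p$, we express $\|x-y\|_p^p$ as an affine function of features of $x$ that lie in uniformly convex spaces. The main feature is the indicator of the region under the graph of $x$. The classical energy argument for trees in uniformly convex spaces (see [Pis16]) then applies. For Schatten norms, an interpolation argument in the spirit of Kalton and Ostrovskii [KO99] transfers trees to Hilbert space with a loss of $O(\kappa)$ in the margin.

**Upper bounds.** A deep tree gives a high-dimensional set that is easy to search. In the model of [KL05], however, the pivots are themselves data points, and have to be searched as well. We arrange this in three ways: by using few pivots, by placing them at rapidly increasing scales, or by letting the leaves serve as pivots for the pivots.

### 1.2 Preliminaries

**Dimension.** Balls are closed and logarithms are to base $2$. For a finite metric space $X$, let $\lambda(X)$ be the least number such that each ball of $X$ is covered by that many balls of $X$ of half its radius. Set $\dim(X)=\log\lambda(X)$.

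Take a ball, of radius $R$, that needs $\lambda(X)$ such balls, and take a maximal subset of it with all distances greater than $R/2$. We obtain a set $S\subseteq X$ such that
$$|S|\ge\lambda(X),\qquad S\text{ lies in a ball of radius }R,\qquad d(x,x')>R/2\ \text{ for distinct }x,x'\in S. \tag{1}$$

**The model.** Let $X$ be a finite subset of a metric space $M$. We identify a query $q$ with the function $f=d(q,\cdot)$. Thus a *query* is any $f:M\to[0,\infty)$ satisfying
$$|f(y)-f(z)|\le d(y,z)\le f(y)+f(z)\qquad(y,z\in M).$$
A $c$-ANN algorithm makes adaptive calls to $f$. On every query it must output, with probability at least $2/3$, a point $x\in X$ with $f(x)\le c\min_Xf$. Its *cost* is the supremum over queries of the expected number of calls. Our lower bounds place no limits on space or preprocessing.

An *internal* algorithm calls $f$ only at points of $X$, while an *ambient* algorithm may call it anywhere in $M$. Internal algorithms are those of [KL05], because any query defined on $X$ extends to $M$ by $y\mapsto\min_{x\in X}(f(x)+d(x,y))$.

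The threshold $\mathrm{th}(M)$ is the supremum of all $c\ge1$ for which there is $\gamma>0$ with the following property. For every finite $X\subseteq M$ with $\dim(X)\ge1/\gamma$, every internal $c$-ANN algorithm has cost at least $2^{\gamma\dim(X)}$. Using ambient algorithms in this definition gives a quantity $\mathrm{th}^+(M)\le\mathrm{th}(M)$.

**Trees and ladders.** For $s>0$, an *$s$-tree* is a complete binary tree whose leaves are points of $M$ and whose internal nodes carry pairs $(y,t)\in M\times\mathbb R$. We call $y$ the *pivot*. Each internal node has a *near* child, all of whose leaves $x$ satisfy $d(x,y)\le t-s$, and a *far* child, all of whose leaves satisfy $d(x,y)\ge t+s$. In particular, any two leaves are at distance at least $2s$.

For a nonempty finite $S\subseteq M$, let $\mathrm{rk}_s(S)$ be the greatest depth of an $s$-tree with leaves in $S$. The pivots may lie anywhere in $M$.

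Points $x_1,\dots,x_m$ form a *$g$-ladder* if each cut $j\in\{1,\dots,m-1\}$ has a pivot $y_j$ and a number $t_j$ with
$$d(x_i,y_j)\le t_j\quad(i\le j),\qquad d(x_i,y_j)\ge t_j+g\quad(i>j).$$
Repeated bisection turns a $g$-ladder with $2^D$ points into a $(g/2)$-tree of depth $D$. Any $k$ cuts of a ladder give a ladder with $k+1$ points, by keeping one point from each interval that they delimit.

**Lemma 1.4 (Searching a tree).** *Suppose $X$ contains a point $o$ and the leaves of an $s$-tree of depth $D\ge1$, all within distance $R$ of $o$. Then $\dim(X)\ge D/\lceil\log(2R/s)\rceil$. Moreover, with $D+2$ calls (to $D$ pivots, one leaf, and $o$) one can find $z\in X$ such that $f(z)\le(1+R/s)f(x)$ for every leaf $x$.*

*Proof.* The leaves are covered by $\lambda(X)^{\lceil\log(2R/s)\rceil}$ balls of radius at most $s/2$, and each of these contains at most one leaf. This gives the first claim.

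For the second, descend from the root, taking the near child exactly when $f(y)<t$. Return the better of $o$ and the leaf reached. Let $x$ be a leaf minimizing $f$. If $f(x)<s$, then $|f(y)-d(x,y)|<s$ for all $y$, so the descent reaches $x$. Otherwise $f(o)\le f(x)+R\le(1+R/s)f(x)$. ∎

**Banach spaces.** We use two classical facts about superreflexivity [Jam64, SS70, Jam72]; see also [Pis16].

* **(J1)** If $E$ is not superreflexive, then for all $m$ and $\delta>0$ its unit ball contains points $x_1,\dots,x_m$ with $\|x_1+\dots+x_j-x_{j+1}-\dots-x_m\|\ge m-\delta$ for all $1\le j<m$.
* **(J2)** If $E$ is superreflexive, and in particular if it is uniformly smooth, then for every $\theta>0$ there is $m$ with the following property. No points $x_1,\dots,x_m$ of the unit ball have $\mathrm{conv}\{x_i:i\le j\}$ and $\mathrm{conv}\{x_i:i>j\}$ at distance at least $\theta$ for all $1\le j<m$.

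A space $E$ is *superstable* if for every $\varepsilon>0$ there is $m$ such that no points $x_1,\dots,x_m,y_1,\dots,y_m$ of its unit ball satisfy, for a single number $t$,
$$\|x_i-y_j\|\le t\quad(i\le j),\qquad \|x_i-y_j\|\ge t+\varepsilon\quad(i>j). \tag{2}$$
This is the finitary form of the stability of Krivine and Maurey [KM81]; see [Ray83].

## 2 Lower bounds

We first determine the ambient threshold of an arbitrary host. Let $\tau(M)$ be the supremum of the numbers $\sigma>0$ such that, for every $D$, some ball of $M$, of some radius $R>0$, contains the leaves of a $\sigma R$-tree of depth $D$. Set $\tau(M)=0$ if there is no such $\sigma$. Since the leaves are $2\sigma R$-separated, $\tau(M)\le1$.

**Theorem 2.1.** *Every metric space $M$ satisfies $\mathrm{th}^+(M)=1+1/\tau(M)$, where $1/0=\infty$.*

The proof uses two lemmas, which will also serve for Theorem 1.1.

**Lemma 2.2 (Hiding a neighbor).** *Let $T\subseteq X$ be nonempty, let $r,K>0$, and let $f$ be a query with $f>cr$ everywhere. Suppose that for each $y\in M$, at most $2|T|/K$ points $x\in T$ have $|f(y)-d(x,y)|>r$. Then every ambient $c$-ANN algorithm for $X$ makes at least $K/3-1$ calls in expectation on $f$.*

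*Proof.* For $x\in T$, define
$$f_x(y)=\mathrm{median}\{d(x,y)-r,\ f(y),\ d(x,y)+r\}.$$
This function is positive and $1$-Lipschitz. To see that it is a query, fix $y,z$. If $f_x\ge f$ at both points, then $f_x(y)+f_x(z)\ge d(y,z)$. Otherwise, say $f_x(y)<f(y)$. Then $f_x(y)=d(x,y)+r$ and $f_x(z)\ge d(x,z)-r$, which gives the same inequality.

The queries $f_x$ and $f$ differ exactly on $W_x=\{y:|f(y)-d(x,y)|>r\}$. Since $f_x(x)=r$, any correct answer $y$ to $f_x$ has $f_x(y)\le cr<f(y)$, and hence lies in $W_x$.

Let $P$ be the random set of points that the algorithm calls or outputs on $f$. If $P$ misses $W_x$, then the run on $f_x$ with the same coins is identical, and its answer is wrong. So $P$ meets each $W_x$ with probability at least $2/3$. Every point belongs to at most $2|T|/K$ of the sets $W_x$. Summing over $x\in T$ gives $\frac23|T|\le\mathbb E|P|\cdot 2|T|/K$, that is, $\mathbb E|P|\ge K/3$. ∎

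**Lemma 2.3 (Concentrated subsets).** *Let $K>1$ and $\mathrm{rk}_s(S)\le D$. There is $T\subseteq S$ with $|T|\ge|S|/K^D$ such that the function*
$$a(y)=\min\{\rho:|T\cap B(y,\rho)|\ge|T|/K\}$$
*has the following properties.*

*(i) For each $y\in M$, all but at most $2|T|/K$ points $x\in T$ satisfy $|d(x,y)-a(y)-s|\le s$.*

*(ii) The function $a+s$ is a query.*

*Proof.* Start with $T=S$. Suppose that for some $(y,t)$, both of the sets
$$\{x\in T:d(x,y)\le t-s\},\qquad\{x\in T:d(x,y)\ge t+s\}$$
have at least $|T|/K$ points. One of them has smaller rank than $T$, since otherwise their trees could be joined under $(y,t)$. Replace $T$ by that set. After at most $D$ replacements, no such pair $(y,t)$ exists.

Now fix $y$. By the definition of $a$, fewer than $|T|/K$ points of $T$ have $d(x,y)<a(y)$. Taking $t=a(y)+s$ shows that fewer than $|T|/K$ have $d(x,y)\ge a(y)+2s$. This proves (i).

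The function $a$ is $1$-Lipschitz. Given $y,z$, the ball $B(y,a(y))$ contains at least $|T|/K$ points of $T$, so one of them is within $a(z)+2s$ of $z$. Hence $d(y,z)\le a(y)+a(z)+2s$, which proves (ii). ∎

*Proof of Theorem 2.1.* Let $0<\sigma<\tau(M)$. Take $X$ to consist of the leaves of a $\sigma R$-tree of depth $D$ and the center of a ball of radius $R$ containing them. By Lemma 1.4, $X$ has dimension $\Omega_\sigma(D)$ and an ambient $(1+1/\sigma)$-ANN algorithm of cost $D+2$. Since $D$ is arbitrary, $\mathrm{th}^+(M)\le1+1/\tau(M)$.

Conversely, let $1\le c<1+1/\tau(M)$. Choose $\sigma>\tau(M)$ and $0<\theta<1$ with $c\le1+\theta/\sigma$. There is an integer $D$ such that, for every $R'$, each finite subset of a ball of radius $R'$ has $\mathrm{rk}_{\sigma R'}\le D$. Choose an integer $J$ with $\theta^J\le1/4$.

Given $X$ with $\lambda=\lambda(X)>1$, take $S$ and $R$ from (1), and put
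$$K=\lambda^{1/(J(D+1)+1)},\qquad R_j=\theta^jR,\qquad S_0=S.$$
Suppose that $S_j$ lies in a ball of radius $R_j$. Apply Lemma 2.3 to $S_j$ with $s=\sigma R_j$, obtaining $T$ and $a$. If $a(y)\le\theta R_j$ for some $y$, continue with $S_{j+1}=T\cap B(y,\theta R_j)$. This set has at least $|S_j|/K^{D+1}$ points.

The process cannot reach $S_J$. That set would have at least $K>1$ points in a ball of radius $R/4$, contrary to (1). So at some stage $a>\theta R_j$ everywhere. With $r=\sigma R_j$, the query $f=a+r$ then satisfies $f>(\theta+\sigma)R_j\ge cr$. Lemma 2.2 gives cost at least $K/3-1$, which is $2^{\Omega(\dim(X))}$ once $\dim(X)$ is large. ∎

### 2.1 No threshold in $\ell_p$

In this subsection $1<p<\infty$ is fixed, $\|\cdot\|$ is the $\ell_p$ norm, and all constants depend only on $p$. The next lemma is proved in Appendix A. Its growth rate $\|y\|^{p-1}$ is what allows pivots to be arbitrarily distant.

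**Lemma 2.4 (Linearization).** *There are constants $A>0$ and $1<m\le2$, a measure $\nu$, and maps $\Psi_1,\dots,\Psi_4$ from the unit ball of $\ell_p$ into the unit balls of*
$$Z_1=\mathbb R,\qquad Z_2=\ell_p,\qquad Z_3=L_p(\nu),\qquad Z_4=L_m(\nu),$$
*with the following property. For each $y\in\ell_p$ there are linear functionals $\Lambda_k$ on $Z_k$, of norm at most $A(1+\|y\|)^{p-1}$, such that*
$$\|x-y\|^p=\|y\|^p+\sum_{k=1}^4\Lambda_k(\Psi_k(x))\qquad\text{whenever }\|x\|\le1 .$$

**Lemma 2.5 (Trees in $\ell_p$ are shallow).** *Let $S$ be a nonempty finite subset of the unit ball of $\ell_p$, with all distances greater than $1/2$. Then $\mathrm{rk}_s(S)=O(s^{-\bar p})$ for $0<s\le1$.*

*Proof.* Put $e_1=e_4=2$, $e_2=e_3=\bar p$ and $\omega=\min\{1,p-1,m-1\}$. Clarkson's inequality for exponents at least $2$, and the Ball–Carlen–Lieb inequality for exponents at most $2$ (see [BCL94] for both), give
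$$\frac{\|b\|_{Z_k}^{e_k}+\|b'\|_{Z_k}^{e_k}}2\ \ge\ \Big\|\frac{b+b'}2\Big\|_{Z_k}^{e_k}+\omega\Big\|\frac{b-b'}2\Big\|_{Z_k}^{e_k}\qquad(b,b'\in Z_k). \tag{3}$$

Consider an $s$-tree of depth $D$ with leaves in $S$. For a node $v$, let $b_k(v)$ be the average of $\Psi_k$ over the leaves below $v$. Define the energy
$$\mathcal E(v)=\sum_{k=1}^4\|b_k(v)\|_{Z_k}^{e_k}\in[0,4].$$

Let $v$ have height at least $2$, label $(y,t)$, near child $v^-$ and far child $v^+$. Put $u=t-s$. The ball $B(y,u)$ contains two points of $S$, so $u\ge1/4$ and $u\ge\|y\|-1$. Consequently $1+\|y\|\le u+2\le9u$. Averaging the identity of Lemma 2.4 over the leaves of each child gives
$$\sum_{k=1}^4\Lambda_k\big(b_k(v^+)-b_k(v^-)\big)\ \ge\ (u+2s)^p-u^p\ \ge\ 2s\,9^{1-p}(1+\|y\|)^{p-1}.$$
Hence, with $\alpha=9^{1-p}/(4A)$, some $k$ satisfies
$$\alpha s\le\tfrac12\|b_k(v^+)-b_k(v^-)\|_{Z_k}\le1 .$$

For every $k$, the point $b_k(v)$ is the midpoint of $b_k(v^-)$ and $b_k(v^+)$, and $e_k\le\bar p$. Summing (3) over $k$ therefore shows that one child of $v$ has energy at least $\mathcal E(v)+\omega(\alpha s)^{\bar p}$. Following such children from the root gives $(D-1)\,\omega(\alpha s)^{\bar p}\le4$. ∎

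*Proof of Theorem 1.1(a).* Translate and scale so that the ball in (1) is the unit ball. Let $s=1/(25c)$ and $D=\mathrm{rk}_s(S)$. By Lemma 2.5, $D+1\le C_1c^{\bar p}$ for a constant $C_1$. Set
$$K=2^{\dim(X)/(C_1c^{\bar p})}.$$
If $C\ge7pC_1$, the hypothesis on $\dim(X)$ gives
$$K\ge(2c)^{7p}\ge(128c)^p\ge2(2/s)^p. \tag{4}$$
Take $T$ and $a$ from Lemma 2.3. Since $|S|\ge K^{D+1}$, we have $|T|\ge K\ge2$. Define
$$f(y)=\Big(\frac1{|T|}\sum_{x\in T}\|x-y\|^p\Big)^{1/p}.$$

This is a query realized in $\ell_p$. Indeed, $y\mapsto|T|^{-1/p}(y,\dots,y)$ embeds $\ell_p$ isometrically in the $\ell_p$-sum of $|T|$ copies of itself, and $f(y)$ is the distance from the image of $y$ to $q=|T|^{-1/p}(x)_{x\in T}$.

We verify the hypotheses of Lemma 2.2 with $r=3s$. At most one point of $T$ is within $1/4$ of any given $y$, so
$$f(y)\ge1/8>3/25=cr.$$
Next, $a(y)$ is the distance from $y$ to some point of $T$, and $T$ has diameter at most $2$. So $|d(x,y)-a(y)-s|\le s+2$ for all $x\in T$. By Lemma 2.3(i), the same quantity is at most $s$ outside a fraction $2/K$ of $T$. Minkowski's inequality and (4) now give
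$$|f(y)-a(y)-s|\le s+2(2/K)^{1/p}\le2s .$$
Thus $|f(y)-d(x,y)|\le3s$ for all but $2|T|/K$ points $x\in T$.

By Lemma 2.2, every ambient algorithm makes at least $K/3-1$ calls in expectation on $f$. Since $K\ge128$, this is at least $\sqrt K\ge2^{\dim(X)/(Cc^{\bar p})}$. ∎

In particular $\mathrm{th}^+(\ell_p)=\infty$, and so $\tau(\ell_p)=0$ by Theorem 2.1.

### 2.2 Uniformly smooth spaces

**Proposition 2.6.** *If $E$ is uniformly smooth and superstable, then $\tau(E)=0$.*

We first pass from trees to ladders. The following is a metric version of an argument of Hodges [Hod81].

**Lemma 2.7.** *For every $m$ there is $D$ such that every $s$-tree of depth $D$ has $m$ leaves that form an $s$-ladder.*

*Proof.* By a subtree we mean an $s$-tree whose leaves and labels are among those of the given tree. If the labels of a tree of depth $h+h'$ are colored red and blue, then it has a red subtree of depth $h$ or a blue subtree of depth $h'$. This is trivial when $h=0$ or $h'=0$. Otherwise, suppose by symmetry that the root is red, and apply induction with $(h-1,h')$ to both children. Either one of them contains the required blue subtree, or their two red subtrees can be joined under the root.

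Starting from a sufficiently deep tree, perform the following step for $i=1,\dots,2m$. Choose a leaf $x_i$ of the current tree. Color a label $(y,t)$ red if $d(x_i,y)\le t$, and blue otherwise. Pass to a monochromatic subtree of half the depth, rounded down, and call its root label $(y_i,t_i)$. Continue with the tree below its far child if the color is red, and below its near child if the color is blue.

Keep $m$ steps that have the same color. If it is red, then $d(x_i,y_j)\le t_j$ for $i\le j$ and $d(x_i,y_j)\ge t_j+s$ for $i>j$. If it is blue, then $d(x_i,y_j)>t_j$ for $i\le j$ and $d(x_i,y_j)\le t_j-s$ for $i>j$, so the points form a ladder in reverse order. ∎

*Proof of Proposition 2.6.* Suppose that $\tau(E)>0$. By scaling and Lemma 2.7, the unit ball contains arbitrarily long $s$-ladders for some fixed $s>0$.

Uniform smoothness provides $L\ge1$ such that $\|y+x\|+\|y-x\|\le2\|y\|+s/2$ whenever $\|y\|\ge L$ and $\|x\|\le1$. Let $\phi$ be a norming functional of such a $y$. Since $\|y\|-\|y-x\|\le\phi(x)\le\|y+x\|-\|y\|$, we get
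$$0\le\|y-x\|-\|y\|+\phi(x)\le s/2 . \tag{5}$$

By keeping half of the cuts, we obtain arbitrarily long ladders in which either all pivots have norm at least $L$, or all have norm less than $L$.

In the first case, (5) shows that the norming functional of $y_j$ separates $\{x_i:i\le j\}$ from $\{x_i:i>j\}$ by at least $s/2$. This contradicts (J2).

In the second case, all the numbers $t_j$ lie in $[0,L+1]$, so a constant fraction of them lie in one interval of length $s/2$. Keeping these cuts and scaling by $1/L$ gives (2) with $\varepsilon=s/(2L)$ and arbitrarily large $m$. This contradicts superstability. ∎

### 2.3 Schatten norms

**Proposition 2.8.** *For $1<p<\infty$ and $\kappa=|1/p-1/2|$, we have $\tau(S_p)\le52\kappa$.*

We work with real $N\times N$ matrices for arbitrary $N$, and write $\langle u,x\rangle=\mathrm{tr}(u^{\mathsf T}x)$. For $x\neq0$ with polar decomposition $x=V|x|$, define the Mazur map
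$$\tilde x=\|x\|_p^{1-p/2}\,V|x|^{p/2},$$
and let $\tilde0=0$. This map is a bijection, commutes with multiplication by real scalars, and satisfies $\|\tilde x\|_2=\|x\|_p$.

**Lemma 2.9.** *If $\|x\|_p\le1$, then $\big|\,\|y-x\|_p-\|\tilde y-\tilde x\|_2\big|\le52\kappa$ for every $y$.*

*Proof.* If $u=U|u|$ has $\|u\|_p=1$, then $Ju=U|u|^{p-1}$ is a norming functional of $u$. We claim that
$$|\langle Ju,w\rangle-\langle\tilde u,\tilde w\rangle|\le4\kappa\|w\|_p\qquad\text{for all }w. \tag{6}$$
By homogeneity, assume that $w=V|w|$ has $\|w\|_p=1$. On the strip $0<\mathrm{Re}\,z<1$, with the convention $0^z=0$, the function
$$F(z)=\mathrm{tr}\big(|u|^{p(1-z)}\,U^{\mathsf T}V\,|w|^{pz}\big)$$
is analytic. Hölder's inequality for Schatten norms gives $|F|\le1$. The Schwarz lemma on the disc $|z-\frac12|<\frac12$ then gives $|F(1/p)-F(1/2)|\le4\kappa$, which is (6).

Now let $w=w_1-w_2$, and apply (6) to $w$, $w_1$ and $w_2$. The terms involving $Ju$ cancel, and $\tilde u$ ranges over the whole unit sphere of $\|\cdot\|_2$. Therefore
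$$\|\tilde w-(\tilde w_1-\tilde w_2)\|_2\le8\kappa(\|w_1\|_p+\|w_2\|_p). \tag{7}$$
If $\|y\|_p\le2$, this proves the lemma with the constant $24$.

Suppose that $L=\|y\|_p>2$. For $\xi\in[0,1]$, put $w_\xi=y-\xi x$ and $v_\xi=\tilde y-\xi\tilde x$. Both $\tilde w_\xi$ and $v_\xi$ have Euclidean norm at least $L-1$, so (7) gives
$$\Big\|\frac{\tilde w_\xi}{\|\tilde w_\xi\|_2}-\frac{v_\xi}{\|v_\xi\|_2}\Big\|_2\le\frac{2\cdot8\kappa(L+1)}{L-1}\le48\kappa .$$
The convex Lipschitz functions $\xi\mapsto\|w_\xi\|_p$ and $\xi\mapsto\|v_\xi\|_2$ agree at $\xi=0$. Almost everywhere, their derivatives are
$$-\big\langle J(w_\xi/\|w_\xi\|_p),\,x\big\rangle\qquad\text{and}\qquad-\big\langle v_\xi/\|v_\xi\|_2,\,\tilde x\big\rangle .$$
By (6) and the preceding estimate, these differ by at most $4\kappa+48\kappa$. Integrating over $[0,1]$ completes the proof. ∎

*Proof of Proposition 2.8.* Let $\sigma>52\kappa$, and take a $\sigma$-tree with leaves in the unit ball of $S_p$. Apply the Mazur map to its leaves and pivots. By Lemma 2.9, the result is a $(\sigma-52\kappa)$-tree with leaves in a Euclidean unit ball. Since $\tau(\ell_2)=0$, its depth is bounded in terms of $\sigma-52\kappa$. ∎

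## 3 Efficient algorithms

We now construct the data sets that limit the lower bounds. All algorithms in this section are deterministic and internal. As usual, an oracle call or an operation on distances takes unit time.

### 3.1 The exponent in $\ell_p$ is optimal

*Proof of Theorem 1.1(b).* The space $\ell_2$ embeds isometrically in $L_p$, and finite subsets of $L_p$ embed isometrically in $\ell_p$ [Bal90]. So we may assume that $p=\bar p\ge2$. For $c<4$, take $n$ standard basis vectors, which have dimension $\log n$, and search exhaustively. This suffices when $C\ge4^p$.

For $c\ge4$, let $D=\lfloor((c-1)/3)^p\rfloor\ge\frac12(c/4)^p$, and let $K\ge\max\{4,D\}$ be an integer. Index the standard basis vectors by pairs $(l,i)\in[D]\times[K]$. The set $X$ consists of the origin and the points
$$x_w=\sum_{l=1}^De_{l,w_l}\quad(w\in[K]^D),\qquad y_{l,i}=Le_{l,i}\quad(l\in[D],\ i\in[K]).$$
The distance from $x_w$ to $y_{l,i}$ is $((L-1)^p+D-1)^{1/p}$ if $w_l=i$, and $(L^p+D)^{1/p}$ otherwise. The gap between these two values tends to $1$ as $L\to\infty$. Fix $L>1$ for which it is at least $2/3$, and let $t$ be their midpoint.

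**The algorithm.** Call the origin and all the points $y_{l,i}$. For each $l$, choose $w_l$ with $f(y_{l,w_l})<t$, or arbitrarily if there is none. Call $x_w$, and return the best point seen. This takes time $O(DK)=O(K^2)$ and space $O(n)$.

If the origin or a pivot is a nearest neighbor, the answer is exact. Otherwise some $x_{w'}$ is nearest, at distance $r$. If $r<1/3$, then $w=w'$. If $r\ge1/3$, then
$$f(0)\le r+D^{1/p}\le(1+3D^{1/p})r\le cr .$$

**The dimension.** The points $x_w$ are covered by $\lambda(X)^2$ balls of radius $D^{1/p}/4$. Words at Hamming distance $h$ give points at distance $(2h)^{1/p}$. So two words in one such ball have $h\le D/2^{p+1}\le D/8$, and each ball contains at most $2^DK^{D/8}\le K^{5D/8}$ words. It follows that $\dim(X)\ge\frac3{16}D\log K$.

Since $n\le3K^D$, we have $\dim(X)=\Theta(\log n)$. Finally,
$$K^2\le2^{11\dim(X)/D}\le2^{22\cdot4^p\dim(X)/c^p}.\qquad∎$$

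### 3.2 Above the threshold

Call a host $M$ *$c$-easy* if it has arbitrarily large $n$-point subsets of dimension $\Theta(\log n)$ that admit $c$-ANN in $O(\log n)$ time and $O(n)$ space. This implies $\mathrm{th}(M)\le c$.

**Lemma 3.1.** *A Banach space that is not superreflexive is $c$-easy for every $c>2$.*

*Proof.* Let $s=1/(c-1)<1$ and $m=2^D$ with $D\ge1$. Take $x_1,\dots,x_m$ from (J1) with $\delta=(2-2s)/4^m$. For $1\le j<m$, put
$$y_j=4^j(x_1+\dots+x_j-x_{j+1}-\dots-x_m).$$
Let $X$ consist of the origin, the points $x_i$ and the points $y_j$.

For $i\le j$, the triangle inequality gives $\|y_j-x_i\|\le4^jm-1$. Let $\phi_j$ be a norming functional of $y_j$. The sum $\phi_j(4^{-j}y_j)\ge m-\delta$ has $m$ terms, each at most $1$, so each term is at least $1-\delta$. For $i>j$, it follows that
$$\|y_j-x_i\|\ge\phi_j(y_j)-\phi_j(x_i)\ge4^j(m-\delta)+1-\delta\ge(4^jm-1)+2s .$$
Thus the points $x_i$ form a $2s$-ladder with pivots in $X$. By Lemma 1.4 with $o=0$ and $R=1$, we have $\dim(X)=\Theta(\log n)$, and in $O(\log n)$ time we find a point within a factor $1+1/s=c$ of the best $x_i$.

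It remains to search the pivots. If $f(y_j)<f(0)/2$, then $f(0)/2<\|y_j\|<3f(0)/2$. Since $\|y_{j+1}\|\ge3\|y_j\|$, at most one pivot has its norm in this interval. Find it by binary search among the stored norms, and call it. Either this pivot or the origin is within a factor $2$ of the best pivot. Return the best point seen. ∎

**Lemma 3.2.** *A Banach space that is not superstable is $c$-easy for some finite $c$.*

*Proof.* There is $\varepsilon>0$ for which (2) has a solution with $m=2^D$ for every $D$. Let $X=\{x_1,\dots,x_m,y_1,\dots,y_m\}$. The sequence $x_1,\dots,x_m$ is an $\varepsilon$-ladder with pivots among the $y_j$. Likewise $y_m,\dots,y_1$ is an $\varepsilon$-ladder, with pivot $x_{j+1}$ at the cut between $y_{j+1}$ and $y_j$.

Apply Lemma 1.4 to both ladders, with $o=x_1$, $R=2$ and $s=\varepsilon/2$, and return the better result. This gives $c=1+4/\varepsilon$. ∎

The last example is a matrix analogue of the one in [KL05], in which each pivot reveals one bit of the answer. That noncommutative $L_p$ spaces can fail to be stable is known [Mar97]; Pauli matrices exhibit this directly.

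**Lemma 3.3.** *If $1<p<\infty$ and $\kappa=|1/p-1/2|>0$, then $S_p$ is $(1+3/\kappa)$-easy.*

*Proof.* Let $P=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $Q=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. Let $X$ consist of the zero matrix and the $2^D\times2^D$ matrices
$$P_w=P^{w_1}\otimes\dots\otimes P^{w_D}\quad(w\in\{0,1\}^D),\qquad Q_j=I^{\otimes(j-1)}\otimes Q\otimes I^{\otimes(D-j)}\quad(j\in[D]).$$
Scale all distances by $2^{-D/p}$, so that these matrices have norm $1$.

If $w_j=0$, then $P_wQ_j$ is a symmetric involution of trace zero, and so $\|P_w-Q_j\|=\|I-P_wQ_j\|=2^{1-1/p}$. If $w_j=1$, then $P_w$ and $Q_j$ anticommute, so $(P_w-Q_j)^2=2I$ and $\|P_w-Q_j\|=2^{1/2}$. The gap between these values is some $g\ge\kappa\ln2$.

The matrices $P_w$ are therefore the leaves of a $(g/2)$-tree that uses the pivot $Q_j$ throughout level $j$. Run the search of Lemma 1.4 with $o=0$ and $R=1$. It calls every pivot, so the best point seen is an approximate nearest neighbor in all of $X$, with factor $1+2/g\le1+3/\kappa$. The same lemma gives $\dim(X)=\Theta_p(\log n)$. ∎

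*Proof of Theorem 1.3.* By Theorem 2.1, $\mathrm{th}(M)\ge1+1/\tau(M)$ for every host $M$. Part (a) follows from $\tau\le1$ and Lemma 3.1. Part (b) follows from Proposition 2.6 and Lemma 3.2. Part (c) follows from Proposition 2.8 and Lemma 3.3. ∎

## A Linearization for the lower bound

*Proof of Lemma 2.4.* Let $p'=p/(p-1)$, and let $m$ be the exponent conjugate to $pp'$. Since $pp'\ge4$, we have $1<m\le4/3$. Define
$$\varphi(z)=\mathrm{sign}(z)|z|^{p-1},\qquad k(z,t)=\varphi(z-t)-\varphi(z)+\varphi(t).$$
The derivative of $z\mapsto|z-t|^p$ is $p\varphi(z-t)$. Hence in each coordinate
$$|x_i-y_i|^p=|y_i|^p+|x_i|^p-p\varphi(y_i)x_i+p\int_0^{x_i}k(z,y_i)\,dz. \tag{8}$$

**The first two features.** Put $\Psi_1(x)=\|x\|^p$ and $\Psi_2(x)=x$. Let $\Lambda_1$ be the identity, and let $\Lambda_2(x)=-p\sum_i\varphi(y_i)x_i$. These account for the second and third terms of (8), summed over $i$. The two functionals have norms $1$ and $p\|y\|^{p-1}$.

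**The region under the graph.** Let $\nu$ be the product of counting measure on $\mathbb N$ and the measure $p|z|^{p-1}dz$ on $\mathbb R$. Let $\chi_x(i,z)=\mathrm{sign}(z)$ if $z$ lies strictly between $0$ and $x_i$, and $\chi_x(i,z)=0$ otherwise. For every exponent $b\ge1$,
$$\int|\chi_x|^b\,d\nu=\|x\|^p\le1 .$$
So we may set $\Psi_3(x)=\chi_x\in L_p(\nu)$ and $\Psi_4(x)=\chi_x\in L_m(\nu)$.

Let $G(i,z)=k(z,y_i)/|z|^{p-1}$, which vanishes when $y_i=0$. The last term of (8) is the integral of $\chi_xG$ over $\{i\}\times\mathbb R$ with respect to $\nu$. Write $G=G_3+G_4$, where $G_3$ is supported on $\{|z|\le|y_i|\}$ and $G_4$ on $\{|z|>|y_i|\}$. Let $\Lambda_3$ and $\Lambda_4$ be integration against $G_3$ and $G_4$. It remains to bound $G_3$ in $L_{p'}(\nu)$ and $G_4$ in $L_{pp'}(\nu)$. These bounds also justify summing (8) over $i$.

**The two integrals.** Put $g(u)=|k(u,1)|/|u|^{p-1}$. Since $k(tu,t)=\varphi(t)k(u,1)$, the substitution $z=y_iu$ gives
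$$\int|G_3|^{p'}d\nu=p\|y\|^p\int_{|u|\le1}g(u)^{p'}|u|^{p-1}du,$$
$$\int|G_4|^{pp'}d\nu=p\|y\|^p\int_{|u|>1}g(u)^{pp'}|u|^{p-1}du .$$

Let $\beta=\min\{1,p-1\}$. For $|u|\le1$, we have $\varphi(u-1)+\varphi(1)=O(|u|)$, and so $k(u,1)=O(|u|^\beta)$. The first integrand equals $|k(u,1)|^{p'}/|u|=O(|u|^{\beta p'-1})$, which is integrable.

For $|u|>1$, we have $k(u,1)=O(|u|^{\max\{0,p-2\}})$. This follows from Hölder continuity of $\varphi$ when $p\le2$, and from the mean value theorem when $p>2$. Thus $g(u)=O(|u|^{-\beta})$, and the second integrand is $O(|u|^{p-1-\beta pp'})$. It is integrable because $\beta pp'=p\min\{p,p'\}>p$.

We conclude that $\|\Lambda_3\|=O(\|y\|^{p-1})$ and $\|\Lambda_4\|=O(\|y\|^{(p-1)/p})$. Both are $O((1+\|y\|)^{p-1})$, as required. ∎
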